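# An All-or-Nothing Threshold for Ward's Linkage with Unequal Variances

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ward's linkage is routinely applied to data with many more variables than observations. Its recovery guarantees for Gaussian mixtures in $\mathbb R^p$ rest on uniform control of linkage values, which fails once the squared distance between the means falls below $\sqrt p$. In this paper, we show that when the variances differ, recovery continues far below that scale. Given $n$ observations from $N(\mu_1,\sigma_1^2I_p)$ and $m$ from $N(\mu_2,\sigma_2^2I_p)$, with $\sigma_1<\sigma_2$, the root split has an all-or-nothing transition at $\|\mu_1-\mu_2\|^2=p(\sigma_2^2-\sigma_1^2)/n$. Above this value, a vanishing fraction of the observations is misclassified. Below it, the split is asymptotically uncorrelated with the labels. For comparable sample sizes, this holds whenever $p\gg(n+m)\log^3p$, so the critical separation can be polylogarithmic in $p$. We give finite sample error bounds, the sharp condition for any fixed number of components, and consequences for the SHC significance test.

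## 1 INTRODUCTION

Hierarchical clustering summarizes a dataset by a binary tree, whose upper branches are then read as subpopulations. It has been a standard tool in gene expression studies since Eisen et al. (1998), often with the linkage of Ward (1963). In such studies the dimension $p$ usually exceeds the sample size $N$, and subpopulations may differ in spread as well as in location.

To assess the branches of the tree, Kimes et al. (2014) proposed the SHC test. Their main theorem concerns two spherical Gaussian samples, of sizes $n$ and $m$, whose means are a distance $\Delta$ apart. It asserts that Ward's linkage separates the samples at the root when $\Delta^2$ exceeds $p(\sigma_2^2-\sigma_1^2)/n$ by a constant factor. Their argument, however, requires $\Delta^2>p(\sigma_2^2-\sigma_1^2)$, which is larger by a factor of $n$. We show that the assertion can fail as stated. We then prove that $p(\sigma_2^2-\sigma_1^2)/n$ is nevertheless the sharp threshold for recovering all but a vanishing fraction of the labels, over a range that includes all sizes $n\asymp p^\alpha$, $m\asymp p^\beta$ with $0<\alpha\le\beta<1$.

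Several other analyses are available. The study of boundaries between dendrogram shapes in growing dimension is due to Borysov et al. (2014), on whom Kimes et al. build. Egashira et al. (2024) extended it to more general populations and to several classes. Großwendt et al. (2019) proved deterministic recovery results for Ward's linkage, which Zhao et al. (2020) applied to Gaussian mixtures with $\Delta^2\gtrsim p+\log N$. For single linkage and equal variances, Even et al. (2024) obtained recovery when $\Delta^2\gtrsim\sqrt{p\log N}+\log N$. To our knowledge, all existing guarantees for Ward's linkage need the signal to dominate the fluctuation of one squared distance, which is of order $\sqrt p$. The threshold studied here lies below that scale as soon as $n\gg\sqrt p$.

Section 2 reviews Ward's linkage and the SHC test, and Section 3 outlines our approach. The results are stated in Section 4, and their limitations are discussed in Section 5. The Appendix contains the proofs.

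## 2 CLUSTERING AND SIGNIFICANCE

### 2.1 Ward's Linkage Clustering

Let $\mathcal C_1,\dots,\mathcal C_K$ be a fixed partition of $\{1,\dots,N\}$. The observations are independent, with $X_i\sim N(\mu_k,\sigma_k^2I_p)$ for $i\in\mathcal C_k$ and $0<\sigma_1\le\dots\le\sigma_K$. We write $L=\log p$, and $a,b,s$ for the sizes of index sets $A,B,S$. Ward's linkage is
$$D(A,B)=w\,\|\bar X_A-\bar X_B\|^2,\qquad w=\frac{ab}{a+b},$$
which is half the value used by Kimes et al. Starting from singletons, the algorithm repeatedly merges the two clusters of least linkage. Ties are broken by a fixed ordering of pairs.

The linkage of a merge is its *height*. Successive heights are nondecreasing (Großwendt et al., 2019, Corollary 6), and the heights within a cluster add up to its within-cluster sum of squares. Put $Y_A=\sum_{i\in A}X_i$ and $T(A)=\|Y_A\|^2/a$. Expanding squares gives, for disjoint $A,B$ and any real $h$,
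$$T(A)+T(B)=T(A\cup B)+D(A,B),\tag{1}$$
$$(a+b)\big(D(A,B)-h\big)=b\big(T(A)-h\big)+a\big(T(B)-h\big)-2\langle Y_A,Y_B\rangle.\tag{2}$$

### 2.2 Statistical Significance

At the root, the linkage version of SHC simulates a fixed number of datasets of size $N$ from a Gaussian null distribution and clusters each one. The empirical $p$-value is the proportion of simulated root heights exceeding the observed one. For $K=2$, with $n=|\mathcal C_1|$ and $m=|\mathcal C_2|$, we follow the power analysis of Kimes et al. and take the null covariance to be that of the mixture,
$$\frac{n\sigma_1^2+m\sigma_2^2}{N}I_p+\frac{nm}{N^2}(\mu_1-\mu_2)(\mu_1-\mu_2)^\top.\tag{3}$$

## 3 METHODOLOGY

When $\sigma_1<\sigma_2$, the first component collapses to one cluster before any other merge occurs. Errors arise only when this cluster absorbs a subtree of the second component. Place the origin at $\mu_2$, and call $T(B)-h$ the *slack* of a cluster $B$ at height $h$. Above the threshold, identity (2) shows that absorbed subtrees typically have negative slack, in proportion to their size. We must therefore show that few observations lie in such subtrees.

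A union bound over index sets is too weak here, since it charges $\log N$ for every observation. Our main tool, Lemma 2, charges $\log N$ only for every *cluster*. If a union of clusters is translated so that all its distances to other observations increase, the merges made so far do not change. We construct such a translation that dilates the centroid in nearly all directions. It follows that selection by the algorithm cannot make $T$ much smaller than a $\chi^2_p$ variable.

Moving clusters rigidly while conditioning on residuals is the device of Gao et al. (2024). The count of face dimensions for a polyhedral projection is familiar from Meyer and Woodroofe (2000). The construction also exploits the pull of an observation on its own centroid, an effect which underlies the failure of $K$-means studied by Lederman et al. (2026).

## 4 THEORETICAL DEVELOPMENT

We begin with $K=2$. Let $\Delta=\|\mu_1-\mu_2\|$, and define
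$$\gamma=\frac{n\Delta^2}{p(\sigma_2^2-\sigma_1^2)},\qquad \theta=\frac1{\sigma_2^2}\Big(\Delta^2-\frac{p(\sigma_2^2-\sigma_1^2)}{n}\Big),\qquad \omega=\frac Nn\sqrt{\frac pm},$$
where $\gamma$ is used only when $\sigma_1<\sigma_2$. Let $\rho$ be the sample correlation between the true labels and the labels given by the root split. Recovery is *exact* if that split is $\{\mathcal C_1,\mathcal C_2\}$.

Theorem 1 of Kimes et al. asserts exact recovery when $\liminf\gamma>1$, with $n$ and $m$ of orders $p^\alpha$ and $p^\beta$ for $\alpha,\beta\in(0,1)$. Its proof needs a lower bound on the linkage between subsets of the two components of all sizes $i\le n$ and $j\le m$, but evaluates that bound only at $(i,j)=(n,m)$. The case $i=j=1$ requires $\gamma>n$. The next proposition shows that the gap cannot be closed in general.

**Proposition 1.** *Let $\sigma_1,\sigma_2$ be fixed, $p,m\to\infty$, and $\theta=o(\sqrt p/m)$. Then the probability of exact recovery has upper limit at most $1/2$.*

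For example, take $\sigma_1<\sigma_2$, $\gamma=2$ and $\alpha>\beta+1/2$. The proposition applies, and the fourth moment condition of Kimes et al. also holds, since $\Delta^4=O(p^{2-2\alpha})$. We now state our main result.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose that $p\ge CNL$ and*
$$1-\sigma_1^2/\sigma_2^2\ge C\sqrt{nL/p}.\tag{4}$$
*Then, with probability at least $1-C/p$, one branch at the root contains all of $\mathcal C_1$, and the following hold.*

*(a) If $\theta\ge C\omega L^{3/2}$, that branch contains at most $CpL^2/\theta^2$ members of $\mathcal C_2$, and $1-\rho^2\le C\omega^2L^2/\theta^2$. If also $\theta\ge C\sqrt{pL}$, recovery is exact.*

*(b) If $\theta<0$, then $\rho^2\le 1/m+C\omega\sqrt L/|\theta|$.*

When $n\asymp m$, the transition takes place in a window of width $O(L^{3/2}\sqrt{p/n})$ around a critical value of order $p/n$. The number of errors above the threshold is $O(n^2L^2/p)$. For polynomial sample sizes, substitution gives the following.

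**Corollary 1.** *Let $\sigma_1<\sigma_2$ be fixed, $n\asymp p^\alpha$ and $m\asymp p^\beta$, where $\alpha,\beta\in(0,1)$ and $2\alpha<1+\beta$. Then, in probability,*
$$\rho^2\to1\ \text{ if }\liminf\gamma>1,\qquad \rho^2\to0\ \text{ if }\limsup\gamma<1.$$
*In the first case, with probability tending to 1, there are $O(p^{2\alpha-1}L^2)$ errors, and none if $\alpha<1/2$.*

If (4) fails, we note in the Appendix that $\Delta^2\ge C\sigma_2^2\sqrt{pNL}$ still gives exact recovery. Hence the fixed-parameter case of the theorem of Kimes et al., in which $\Delta^2\asymp p$, is covered for all $\alpha,\beta\in(0,1)$.

We next consider more than two components. The expected linkage between each pair of components must then exceed the largest total variance.

**Theorem 2.** *Let $K$ and $\sigma_1<\dots<\sigma_K$ be fixed. Suppose that $N\to\infty$, $NL^3=o(p)$, $|\mathcal C_k|/N\to f_k>0$ and $N\|\mu_k-\mu_l\|^2/p\to\delta_{kl}<\infty$. Define*
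$$\lambda_{kl}=\frac{f_kf_l\delta_{kl}+f_l\sigma_k^2+f_k\sigma_l^2}{f_k+f_l},\qquad \lambda_*=\min_{k<l}\lambda_{kl}.$$
*Cut the dendrogram into $K$ clusters, and count errors under the best matching of labels. With probability tending to 1, there are $O(N^2L^2/p)=o(N)$ errors if $\lambda_*>\sigma_K^2$. If $\lambda_*<\sigma_K^2$, there are at least $cN$ errors, for some $c>0$.*

Finally, we return to $K=2$ and the SHC test.

**Theorem 3.** *Let $\sigma_1<\sigma_2$ be fixed, $n,m\to\infty$ and $NL^3=o(p)$. Suppose that either $n\ge2m/3$ or $\liminf\gamma>\pi/(\pi-2)$. Then, with null covariance (3), the empirical SHC $p$-value at the root is 0 with probability tending to 1.*

When $n\ge 2m/3$, no condition on the means is needed. In particular, below the threshold in Corollary 1, SHC correctly rejects the single Gaussian model although the split being tested is asymptotically uncorrelated with the labels.

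## 5 DISCUSSION

Unequal variances create a sharp boundary for Ward's linkage, and that boundary persists where individual linkage values are dominated by noise. Theorem 3 adds a practical caution: a significant node need not correspond to a meaningful split.

Some cases remain unresolved. For $\alpha\ge1/2$, we bound the number of errors but do not locate the threshold for exact recovery. For $2\alpha\ge1+\beta$, the window in Theorem 1 is wider than the critical value, and Proposition 1 rules out exact recovery at fixed $\gamma$ only when $\alpha>\beta+1/2$. Theorem 3 uses the population covariance (3), and does not cover $n<2m/3$ with $\gamma\le\pi/(\pi-2)$. Estimated null covariances and nonspherical components are natural directions for further study.

## APPENDIX: PROOFS

Write $X_i=\mu_k+\sigma_kZ_i$ for $i\in\mathcal C_k$. Lemmas 1–4 concern one component $\mathcal C=\mathcal C_l$. By translating and scaling, we take $\mu_l=0$ and $\sigma_l=1$, and we put $\Lambda=\max_k\sigma_k\ge1$. In these lemmas, the constants $C,c$ and those in $O(\cdot)$ depend only on $K$ and $\Lambda$, and may change between lines. We assume $p\ge C_0NL$ with $C_0$ sufficiently large.

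Let $\bar\mu_A$ and $\bar\sigma_A^2$ be the averages of the means and variances over $A$, and let $z_A=Y_A/\sqrt a$. Let $W=(\langle Z_i,Z_j\rangle)_{ij}-pI_N$, and let $W_A$ be its principal submatrix on $A$.

### Preliminary Lemmas

**Lemma 1.** *With probability at least $1-C/p$, the following hold.*

*(i) For all $A$, $\|W_A\|_{\rm op}\le C\sqrt{paL}$. For all $i$ and all $u\in\operatorname{span}(\mu_1,\dots,\mu_K)$, $|\langle Z_i,u\rangle|\le C\sqrt L\|u\|$.*

*(ii) For all disjoint nonempty $A,B$,*
$$D(A,B)=w\|\bar\mu_A-\bar\mu_B\|^2+p\,\frac{b\bar\sigma_A^2+a\bar\sigma_B^2}{a+b}+O\big(\sqrt{pwL}+w\sqrt L\|\bar\mu_A-\bar\mu_B\|\big).\tag{5}$$

*(iii) For each integer $b\ge1$, among any $q=\lceil40bL\rceil+1$ disjoint nonempty subsets of $\mathcal C$ of size at most $b$, there are two with $\langle z_A,z_{A'}\rangle>\sqrt p$.*

*Proof.* (i) For $a\le p$, the singular values of an $a\times p$ standard Gaussian matrix lie within $\sqrt a+t$ of $\sqrt p$, with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $t^2=6aL$ and sum over the at most $N^a$ sets of each size. The second assertion is a Gaussian tail bound in dimension at most $K-1$.

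(ii) We have $D(A,B)=\|\sum_i v_iX_i\|^2$, where $v=\sqrt w(\mathbf 1_A/a-\mathbf 1_B/b)$. Expanding gives the two main terms of (5), a linear term, and a quadratic form in $W$. The linear term is bounded by (i) and $\sum_i|v_i|=2\sqrt w$. If $a\le b$, the restrictions of $v$ to $A$ and $B$ have norms at most $1$ and $\sqrt{a/b}$. The quadratic form is therefore at most
$$C\Lambda^2\big(\sqrt{paL}+2\sqrt{a/b}\sqrt{2pbL}+(a/b)\sqrt{pbL}\big)=O(\sqrt{pwL})$$
in absolute value.

(iii) For $q$ fixed disjoint subsets, the vectors $z_1,\dots,z_q$ are independent standard Gaussians. On the event in (i), all their Gram matrices have spectrum in $[0.95p,1.05p]$. Condition on $z_1,\dots,z_r$ having such a Gram matrix. The density of $(\langle z_{r+1},z_i\rangle)_{i\le r}$ is then at most $(1.05/0.95)^{r/2}$ times that of $N(0,1.05pI_r)$. So these $r$ inner products are all at most $\sqrt p$ with probability at most
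$$\big(\sqrt{1.05/0.95}\;\Phi(1)\big)^r\le0.9^r,$$
where $\Phi$ is the standard normal distribution function. The probability that (i) holds and (iii) fails is thus at most $\sum_bN^{bq}\,0.9^{q(q-1)/2}\le C/p$. ∎

In particular, for disjoint $A,B\subset\mathcal C$,
$$|D(A,B)-p|\le C\sqrt{p\min(a,b)L},\qquad|T(A)-p|\le C\sqrt{paL}.\tag{6}$$

**Lemma 2.** *With probability at least $1-C/p$, every $S\subset\mathcal C$ that is a union of $j\ge1$ clusters present at the same step satisfies*
$$T(S)\ge p-Ks-4\sqrt{pjL}.$$

*Proof.* Fix a step number $\ell$ and a set $F$ of $j$ indices. For $S\subset\mathcal C$, let $E_S$ be the event that, after $\ell$ merges, the clusters meeting $F$ have union $S$. These events are disjoint.

We first note that $E_S$ is preserved if the distances within $S$ and within $S^c$ stay fixed while those between them weakly increase. Indeed, $\|\bar X_A-\bar X_B\|^2$ is the average squared distance between $A$ and $B$, minus terms involving only distances within $A$ and within $B$. Linkages across $S$ therefore weakly increase, and linkages on either side are unchanged. On $E_S$, none of the first $\ell$ merges crosses $S$, so by induction the same merges are made.

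Put $\zeta_i=Z_i-\bar Z_S$ for $i\in S$, and $\zeta_i=Z_i$ otherwise. Then $z=z_S$ is standard Gaussian and independent of the $\zeta_i$. Let $V$ be the span of the $\zeta_i$ and the means, and let $z_V$ be the projection of $z$ on $V$. Since $\dim V\le N+K$, a $\chi^2$ tail bound and a union bound over the at most $2^N$ sets give
$$\|z_V\|^2\le CNL\quad\text{for every }S\subset\mathcal C,$$
with probability at least $1-1/p$. Let $G$ be the intersection of this event with that of Lemma 1(i).

Now condition on the $\zeta_i$. Let $P$ be the metric projection onto the polyhedron
$$\mathcal Q=\big\{y:\ \langle y,\mu_k\rangle=0\text{ for all }k,\ \ |\langle y,\zeta_i\rangle|\le\kappa\text{ for all }i\big\},\qquad\kappa=\frac{p}{4\Lambda\sqrt s}.$$
Since $\mathcal Q=(\mathcal Q\cap V)\oplus V^\perp$ and $0\in\mathcal Q$, the map $P$ fixes the component in $V^\perp$ and does not lengthen the component in $V$. On $G$ we therefore have
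$$\|Pz\|^2\ge\|z\|^2-\|z_V\|^2\ge p/2,\qquad\sum_i\langle Pz,\zeta_i\rangle^2\le2p\|z_V\|^2\le CpNL.$$
Here we used that the matrix with rows $\zeta_i$ is a projection of the matrix with rows $Z_i$, and so has squared norm at most $2p$. At most $CpNL/\kappa^2\le s$ of the inequality constraints are thus active at $Pz$. Hence $Pz$ lies in the relative interior of a face of dimension at least $d=p-Ks$.

For $t>0$, define $\Psi(z)=z+tPz$. This map is injective because $P$ is monotone, and $\|\Psi(z)\|\le(1+t)\|z\|$. On the preimage of the relative interior of a face, $P$ agrees with the orthogonal projection onto the affine hull of that face. So $\Psi$ is piecewise affine, with Jacobian at least $(1+t)^d$ almost everywhere on $G$.

For $i\in S$ and $i'\notin S$, we have $X_i-X_{i'}=z/\sqrt s+\zeta_i-X_{i'}$, and $|\langle Pz,\zeta_i-X_{i'}\rangle|\le2\Lambda\kappa$. Also $\langle z,Pz\rangle\ge\|Pz\|^2$. On $G$, replacing $z$ by $\Psi(z)$ therefore increases $\|X_i-X_{i'}\|^2$ by at least
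$$\frac{2t\|Pz\|^2}{s}-\frac{4t\Lambda\kappa}{\sqrt s}\ge0.$$
All other distances are unchanged, so $\Psi$ maps $E_S\cap G$ into $E_S$. Write $(1+t)^2=1+\lambda$, change variables, and integrate over the $\zeta_i$. This gives
$$\mathbb P(E_S)\ge(1+\lambda)^{d/2}\,\mathbb E\big[\mathbf 1_{E_S\cap G}\,e^{-\lambda T(S)/2}\big].$$
Using $\log(1+\lambda)\ge\lambda-\lambda^2/2$ with $\lambda=x/p$, we obtain
$$\mathbb P\big(E_S\cap G\cap\{T(S)\le d-x\}\big)\le\mathbb P(E_S)\,e^{-x^2/(4p)}.$$
Take $x=4\sqrt{pjL}$. As the $E_S$ are disjoint, the sum over $S$ is at most $p^{-4j}$. There are at most $N^{j+1}\le p^{2j}$ choices of $(\ell,F)$, and summing over $j$ completes the proof. ∎

The next two lemmas hold deterministically on the events of Lemmas 1 and 2. Call a cluster $B\subset\mathcal C$ *accompanied* if, at the step when it is merged, another cluster contained in $\mathcal C$ is present. Let $h_B$ be the height of that merge.

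**Lemma 3.** *Let $\tau\ge4K$. Any family of disjoint accompanied clusters $B\subset\mathcal C$, each satisfying $h_B\ge T(B)+\tau b$, has total size at most $CpL^2/\tau^2$.*

*Proof.* By *level $h$* we mean the partition reached after all merges of height less than $h$. For $h\le h_B$, the set $B$ consists of some number $k_B(h)$ of clusters at level $h$. By (1), their slacks $e(A)=T(A)-h$ sum to
$$T(B)-h_B+\int_h^{h_B}k_B(u)\,du.$$
Call $B$ *active* at $h\le h_B$ if this integral is at most $\tau b/2$, and let $j(h)$ be the sum of $k_B(h)$ over active $B$. Then
$$\sum_Bb=\frac2\tau\int j(h)\,dh.\tag{7}$$

Fix $h$ with $j=j(h)\ge1$. Let $\mathcal A$ be the collection of the $j$ clusters that make up the active sets, and let $S$ be their union. By construction,
$$\sum_{A\in\mathcal A}e(A)\le-\tau s/2.\tag{8}$$
Distinct clusters at level $h$ have linkage at least $h$, so (2) gives
$$2\langle Y_A,Y_{A'}\rangle\le a'e(A)+a\,e(A').\tag{9}$$
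Expanding $\|Y_{S'}\|^2$ and using (9), the union $S'$ of any nonempty $\mathcal A'\subset\mathcal A$ satisfies
$$T(S')-h\le\sum_{A\in\mathcal A'}e(A).\tag{10}$$

*Range of $h$.* Some $A\in\mathcal A$ has $T(A)<h$. Either it is a singleton, or it contains a merge of two singletons at height less than $h$. In both cases (6) gives $h\ge p-C\sqrt{pL}$. Since the sets $B$ are accompanied, level $h$ has at least two clusters in $\mathcal C$. By (6), $h\le p+C\sqrt{paL}$ for every $A\in\mathcal A$. Setting $y=\max\{1,(h-p)/\sqrt{pL}\}$, we obtain
$$s\ge cjy^2,\qquad y\le C\sqrt N.\tag{11}$$

*First constraint.* Put $M=pL/\tau^2$. Combining (8), (10) and Lemma 2, and using $\tau\ge4K$, gives
$$s\le4\sqrt M\,(y+4\sqrt j).\tag{12}$$

*Second constraint.* We claim that
$$j^2\le CsL^2.\tag{13}$$
By (10) and (6), the negative slacks in $\mathcal A$ sum to at least $-C\sqrt{psL}$. By (8), the positive slacks therefore sum to at most $C\sqrt{psL}$. So at most $C\sqrt{sL}$ clusters have slack above $\sqrt p/2$. If this bound exceeds $j/4$, then (13) holds.

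Otherwise, at least $j/4$ clusters have both slack at most $\sqrt p/2$ and size at most $2s/j$. Among these, at least $j/(CL)$ have sizes within a factor of 2 of each other. For any two of the latter, (9) gives
$$\langle z_A,z_{A'}\rangle\le\big(\sqrt{a/a'}+\sqrt{a'/a}\big)\sqrt p/4<\sqrt p.$$
Lemma 1(iii) now yields $j/(CL)\le C(s/j)L$, which is (13).

*Integration.* If $\sqrt j\le y$, then (11) and (12) give $j\le C\sqrt M/y$. Otherwise $s\le20\sqrt{Mj}$, and then (11) gives $j\le CM/y^4$, while (13) gives $j\le C(ML^4)^{1/3}$. In all cases,
$$j(h)\le C\sqrt M/y+C\min\{(ML^4)^{1/3},\,M/y^4\}.$$
The minimum is decreasing in $y$, and its integral over $y>0$ is $\tfrac43\sqrt M L$. The first term contributes $O(\sqrt ML)$ over $1\le y\le C\sqrt N$. The heights with $y=1$ lie in an interval of length $C\sqrt{pL}$. Hence
$$\int j(h)\,dh\le C\sqrt{pL}\,\sqrt M\,L=CpL^2/\tau,$$
and (7) completes the proof. ∎

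**Lemma 4.** *Let $A$ be a cluster disjoint from $\mathcal C$, and suppose that*
$$\theta_A:=\|\bar\mu_A\|^2+\frac{p(\bar\sigma_A^2-1)}a\ \ge\ C_1L^{3/2}\Big(\sqrt{\frac pa}+\frac{\sqrt{p|\mathcal C|}}a\Big),\tag{14}$$
*where $C_1$ is sufficiently large. Suppose that the next $I$ merges of the cluster containing $A$ attach accompanied clusters $B_1,\dots,B_I\subset\mathcal C$. Then $\sum_ib_i\le CpL^2/\theta_A^2$, and each $b_i\le CpL/\theta_A^2$.*

*Proof.* The constants $C$ below do not depend on $C_1$. Since $\|\bar\mu_A\|^2\le\theta_A+p/a$ and $\theta_A\ge C_1L$, we have
$$\sqrt L\,\|\bar\mu_A\|\le2\theta_A/\sqrt{C_1}.\tag{15}$$
Let $S_i=B_1\cup\dots\cup B_i$, $A_i=A\cup S_i$ and $h_i=D(A_{i-1},B_i)$. Assume for now that $s_{I-1}\le a$, so that $a\le a_{i-1}\le2a$ for all $i\le I$.

For the pair $(A_{i-1},B_i)$, the main terms in (5) add up to $p+w(a/a_{i-1})^2\theta_A$. Using (15) for the lower bound, and accompaniment and (6) for the upper bound,
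$$p+w\theta_A/8-C\sqrt{pb_iL}\le h_i\le p+C\sqrt{pb_iL}.$$
Thus $\min(a,b_i)\,\theta_A\le C\sqrt{pb_iL}$. The case $b_i>a$ contradicts (14). Hence $b_i\le a$ and $b_i\le CpL/\theta_A^2$, and $s:=s_I\le2a$.

By Lemma 1(i),
$$T(A_{i-1})=p+\frac{a^2\theta_A}{a_{i-1}}+O\big(a\sqrt L\|\bar\mu_A\|+\sqrt{paL}\big).$$
So (14) and (15) give $T(A_{i-1})-h_i\ge a\theta_A/4$. Identity (2) with $h=h_i$ then yields
$$T(B_i)-h_i\le-b_i\theta_A/8+r_i,\qquad r_i=\frac2a\big|\langle Y_{A_{i-1}},Y_{B_i}\rangle\big|.\tag{16}$$

To bound $\sum_i r_i$, split $Y_{A_{i-1}}$ into $a\bar\mu_A$, the noise $Y_A-a\bar\mu_A$, and $Y_{S_{i-1}}$. By Lemma 1(i), the first part contributes at most $Cs\sqrt L\|\bar\mu_A\|$. Writing the absolute values as signs, the second contributes at most
$$\frac Ca\,\|W_{A_I}\|_{\rm op}\sqrt{as}\le C\sqrt{pLs}.$$
For the third, we use the Rademacher–Menshov decomposition. Each pair $i'<i$ belongs to exactly one dyadic interval of indices with $i'$ in its left half and $i$ in its right half. After signs are inserted, an interval whose clusters have total size $s'$ gives a bilinear form bounded by $\|W_{S_I}\|_{\rm op}\,s'/2$. There are at most $CL$ dyadic scales, so the third part contributes at most $CsL^{3/2}\sqrt{p/a}$.

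Consequently, either $s\le CpL/\theta_A^2$, or $\sum_i r_i\le s\theta_A/32$. In the second case, the clusters with $r_i>b_i\theta_A/16$ have total size at most $s/2$. By (16), the others satisfy the hypothesis of Lemma 3 with $\tau=\theta_A/16$. In both cases, $s\le CpL^2/\theta_A^2$.

Finally, suppose that $s_{I-1}>a$. Apply the above up to the first index $i$ with $s_i>a$. It gives $s_i\le CpL^2/\theta_A^2<a$ by (14), a contradiction. ∎

### Proof of Proposition 1

Take $\sigma_2=1$. Under exact recovery, the root height $D(\mathcal C_1,\mathcal C_2)$ is at least the average of the $m-1$ heights within $\mathcal C_2$. That average equals the sum of squares of $\mathcal C_2$ divided by $m-1$. This quantity is distributed as $\chi^2_{(m-1)p}/(m-1)$, and so equals $p+o_P(\sqrt p)$.

On the other hand, $D(\mathcal C_1,\mathcal C_2)$ is a scaled noncentral $\chi^2_p$ variable. Its mean is $p+nm\theta/N=p+o(\sqrt p)$, and its variance is at least $2\sigma_1^4p$. It is asymptotically normal, so the required inequality has probability at most $1/2+o(1)$. ∎

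### Proof of Theorem 1

Apply the lemmas with $\mathcal C=\mathcal C_2$, so that $\Lambda=1$, and put $g=1-\sigma_1^2$. Suppose that all merges so far lie within $\mathcal C_1$, and that $\mathcal C_1$ still contains two clusters. By (5), their linkage is at most $p\sigma_1^2+C\sqrt{pnL}$. Any linkage involving a singleton of $\mathcal C_2$ is at least $p\sigma_1^2+pg/2-C\sqrt{pL}$, where we used $\Delta^2-C\sqrt L\Delta\ge-C'L$. By (4), the next merge also lies within $\mathcal C_1$. Thus $\mathcal C_1$ is formed first.

The root therefore joins $\mathcal C_1\cup S$ to a nonempty set $R=\mathcal C_2\setminus S$, of size $r$. Direct calculation gives
$$\rho^2=\frac{n}{n+s}\cdot\frac rm.$$
By (5), the root height $H$ satisfies
$$H=p+\rho^2\,\frac{nm}N\,\theta+O\Big(\sqrt{pmL}+\frac{nm}N\Delta\sqrt L\Big).\tag{17}$$

(a) Every cluster attached to $\mathcal C_1$ below the root is accompanied, because some part of $R$ is present. We have $\theta_{\mathcal C_1}=\theta$ and $\omega=\sqrt{p/m}+\sqrt{pm}/n\ge2\sqrt{p/n}$, so (14) holds. Lemma 4 gives $s\le CpL^2/\theta^2$. It also shows that nothing is attached when $\theta$ exceeds a sufficiently large multiple of $\sqrt{pL}$. Finally, $1-\rho^2\le s/n+s/m\le s\omega^2/p$.

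(b) If $r=1$, then $\rho^2\le1/m$. If $r\ge2$, then $R$ contains a merge of two singletons, and so $H\ge p-C\sqrt{pL}$. Since $\theta<0$ implies $\Delta^2\le p/n$, the error in (17) is $O(\sqrt{pmL})$. Hence $\rho^2(nm/N)|\theta|\le C\sqrt{pmL}$, which is the stated bound. ∎

*Remark.* Suppose that (4) fails, so that $pg\le C\sqrt{pnL}$. By (5), all linkages within a component are at most $p+C\sqrt{pNL}$. If $\Delta\ge C\sqrt L$, all linkages between subsets of different components are at least $p+\Delta^2/4-C\sqrt{pNL}$. Recovery is therefore exact when $\Delta^2$ exceeds a sufficiently large multiple of $\sqrt{pNL}$.

### Proof of Theorem 2

We work on the events of Lemmas 1 and 2 for all $K$ components, and state heights in the original units. Under the assumptions, the error in (5) is $o(p)$, uniformly in $A$ and $B$.

Suppose first that $\lambda_*>\sigma_K^2$. Choose $\eta>0$ with $\sigma_K^2+2\eta<\lambda_*$ and $4\eta<\sigma_{l+1}^2-\sigma_l^2$ for all $l<K$. Put $u_0=0$ and $u_l=p(\sigma_l^2+\eta)$. We show by induction that level $u_l$ consists of the singletons of $\mathcal C_{l+1},\dots,\mathcal C_K$, together with clusters $A_1,\dots,A_l$ satisfying $|A_k\triangle\mathcal C_k|=O(N^2L^2/p)$. The case $l=0$ is immediate, and the case $l=K$ is the desired conclusion.

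Start at level $u_{l-1}$, and fix a small $\varepsilon>0$. Follow the algorithm while $\mathcal C_l$ contains at least two clusters and each $A_k$, $k<l$, has gained at most $\varepsilon N$ observations, all from $\mathcal C_l$. By (5):

- two clusters within $\mathcal C_l$ have linkage $p\sigma_l^2+o(p)<u_l$;
- two of the $A_k$ have linkage at least $p(\lambda_*-O(\varepsilon)-o(1))>u_l$;
- a singleton of a later component has linkage at least $p(\sigma_l^2+\sigma_{l+1}^2)/2-o(p)>u_l$ with every other cluster.

Each merge therefore lies within $\mathcal C_l$, or attaches an accompanied subset of $\mathcal C_l$ to some $A_k$. At level $u_{l-1}$, the quantity in (14) is
$$\theta_{A_k}=\frac{p}{N\sigma_l^2}\Big(\delta_{kl}-\frac{\sigma_l^2-\sigma_k^2}{f_k}+o(1)\Big).$$
The expression in parentheses has a positive limit, because $\lambda_{kl}>\sigma_l^2$. Since $p/N\gg L^3$, Lemma 4 applies. Each $A_k$ thus gains $O(N^2L^2/p)=o(N)$ observations, and the limit $\varepsilon N$ is never reached.

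The process continues until a single cluster $A_l\subset\mathcal C_l$ remains, which misses $O(N^2L^2/p)$ members of $\mathcal C_l$. By (5), all linkages then exceed $u_l$. This completes the induction.

Now suppose that $\lambda_{kl}<\sigma_K^2$ for some $k<l$, and that the $K$ clusters $A_1,\dots,A_K$ have at most $cN$ errors. By (5), the next merge has height at most $p(\lambda_{kl}+O(c)+o(1))$. By Lemma 1(i), the sum of squares of $A_K\cap\mathcal C_K$, and hence that of $A_K$, is at least
$$\big(|A_K\cap\mathcal C_K|-1\big)\,p\,\sigma_K^2\,(1-o(1)).$$
One of the $|A_K|-1$ merges within $A_K$ therefore has height at least $p(\sigma_K^2-O(c)-o(1))$. For small $c$, this contradicts the monotonicity of heights. ∎

### Proof of Theorem 3

Use the normalization and notation of the proof of Theorem 1, and put $\nu=nm\Delta^2/N=\gamma pgm/N$.

We first bound the observed root height. We have $H\ge p-o(p)$, by monotonicity if $r\ge2$, and by (5) if $r=1$. If $nm\theta/N\ge\varepsilon p$ for a fixed $\varepsilon>0$, then $\theta\ge\varepsilon\omega\sqrt{p/m}\gg\omega L^{3/2}$, and Theorem 1(a) gives $\rho^2\to1$. The error in (17) is $O(\sqrt{pNL}+\sqrt{\nu NL})=o(p+\nu)$. As $\varepsilon$ is arbitrary,
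$$H\ge p+\frac{pgm}N(\gamma-1)_+-o_P(p+\nu).$$

A null observation can be written as $\sqrt{1-gn/N}\,Z_i^*+\sqrt{\nu/N}\,\xi_iu$. Here $u$ is a unit vector, and the $Z_i^*$ and $\xi_i$ are independent standard Gaussians in $\mathbb R^p$ and $\mathbb R$. Let $v$ range over the unit contrasts $\sqrt w(\mathbf 1_A/a-\mathbf 1_B/b)$ of all two-way splits. Uniformly in $v$,
$$\Big\|\sum_iv_iZ_i^*\Big\|^2=p+o_P(p),\qquad\sum_iv_i\langle Z_i^*,u\rangle=O_P(\sqrt N).$$
Moreover, $\max_v(\sum_iv_i\xi_i)^2$ is the largest between-group sum of squares over two-way splits of a standard normal sample. It equals $(2/\pi+o_P(1))N$ (Hartigan, 1978). Each null root height $H^*$ is therefore at most
$$p(1-gn/N)+2\nu/\pi+o_P(p+\nu).$$
Subtracting,
$$H-H^*\ge\frac{pgm}N\Big[(\gamma-1)_++\frac nm-\frac{2\gamma}\pi\Big]-o_P(p+\nu).$$
The bracket is at least $(1-2/\pi)(\gamma-1)_++n/m-2/\pi$. Since $2/3>2/\pi$, under either hypothesis it is eventually at least $c(1+\gamma+n/m)$ for some $c>0$. Hence $H-H^*\ge c(pg+\nu)-o_P(p+\nu)$, which is positive with probability tending to 1. A union bound over the fixed number of null datasets completes the proof. ∎

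## References

Borysov, P., Hannig, J., and Marron, J. S. (2014). Asymptotics of hierarchical clustering for growing dimension. *Journal of Multivariate Analysis*, 124:465–479.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pages 317–366.

Egashira, K., Yata, K., and Aoshima, M. (2024). Asymptotic properties of hierarchical clustering in high-dimensional settings. *Journal of Multivariate Analysis*, 199:105251.

Eisen, M. B., Spellman, P. T., Brown, P. O., and Botstein, D. (1998). Cluster analysis and display of genome-wide expression patterns. *Proceedings of the National Academy of Sciences*, 95:14863–14868.

Even, B., Giraud, C., and Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. arXiv:2402.18378.

Gao, L. L., Bien, J., and Witten, D. (2024). Selective inference for hierarchical clustering. *Journal of the American Statistical Association*, 119:332–342.

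Großwendt, A., Röglin, H., and Schmidt, M. (2019). Analysis of Ward's method. arXiv:1907.05094.

Hartigan, J. A. (1978). Asymptotic distributions for clustering criteria. *Annals of Statistics*, 6:117–131.

Kimes, P. K., Liu, Y., Hayes, D. N., and Marron, J. S. (2014). Statistical significance for hierarchical clustering. arXiv:1411.5259.

Lederman, R. R., Silva-Sánchez, D., Chen, Z., Mordant, G., Balanov, A., and Bendory, T. (2026). The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936.

Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Annals of Statistics*, 28:1083–1104.

Ward, J. H. (1963). Hierarchical grouping to optimize an objective function. *Journal of the American Statistical Association*, 58:236–244.

Zhao, J., Hao, Y., and Rashtchian, C. (2020). Unsupervised embedding of hierarchical structure in Euclidean space. arXiv:2010.16055.
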